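# Tight Bounds for Probabilistic Opacity in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run of a system discloses a secret when all runs with the same observation are secret. Bérard, Chatterjee and Sznajder asked whether a scheduler of a Markov decision process can force disclosure almost surely. We determine the cost of this question for every fixed nontrivial ω-regular secret, assuming that infinite runs have infinite observations. For $n$ states and partially observing finite-memory schedulers, the optimal running time, up to factors polynomial in the input size, is $2^{\Theta(n^2)}$ if a deterministic Büchi automaton recognizes the secret, and $2^{\Theta(n^2\log n)}$ otherwise. With perfect observation the exponents are $n$ and $n\log n$. The lower bounds need no complexity assumption, and the worst-case number of memory states has the same exponents. With partial observation and unbounded memory, the question is decidable exactly for deterministic Büchi secrets. If infinite runs may have finite observations, as the original model allows, it is undecidable for every nontrivial secret. This contradicts a decidability theorem of that work.

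## 1. Introduction

A secret set of runs is *opaque* if an attacker, who sees only part of each run, can never be sure that the current run is secret [6]. In a probabilistic system, a failure of opacity can be measured by the probability of the runs that give the secret away [5]. Bérard, Chatterjee and Sznajder [2] carried this measure over to Markov decision processes (MDPs) and partially observable ones (POMDPs), with a scheduler that helps the attacker. They state three positive results.

- For MDPs, the maximal disclosure is computable in time polynomial in the model and exponential in the secret [2, Theorem 10].
- For POMDPs and secrets given by deterministic Büchi automata (DBA), almost-sure disclosure is EXPTIME-complete [2, Theorem 14].
- For POMDPs with finite-memory schedulers and all ω-regular secrets, almost-sure disclosure and almost-sure opacity are EXPTIME-complete [2, Theorem 15].

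Their lower bounds are inherited from ordinary POMDP objectives [10], so they do not measure the additional cost of reasoning about an attacker. In the other direction, applying the general POMDP algorithms of [8, 10] to a determinized model of the attacker costs two exponentials. Recent algorithms for enforcing opacity, when controller and attacker see different things, are doubly exponential as well [13]. The later studies of disclosure in [3, 4] use a different model, in which the attacker knows the scheduler.

We show how far the results of [2] can be improved, for each secret separately. Fix an ω-regular secret that is neither empty nor universal, and define $f(n)$ by the following table.

| | secret recognized by a DBA | any other secret |
|---|---|---|
| MDP | $n$ | $n\log n$ |
| POMDP | $n^2$ | $n^2\log n$ |

We prove that finite-memory almost-sure disclosure on $n$-state systems requires time $2^{\Omega(f(n))}$ for every deterministic algorithm, and that schedulers may need $2^{\Omega(f(n))}$ memory states (Theorem 8). These bounds hold over fixed alphabets, with observation functions that erase nothing. We prove matching upper bounds when infinite runs have infinite observations (Theorem 11). Under the same hypothesis, we determine the secrets for which almost-sure disclosure and almost-sure opacity remain decidable with unbounded memory (Theorem 13).

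These results correct [2] in three ways.

1. Exponential time in the model is necessary for MDPs, even when the automaton for the secret has a fixed number of states. Theorem 10 of [2] can only be kept by counting the model in the size of the secret.
2. Theorem 14 of [2] is false as stated. If the observation function can erase an infinite suffix of a run, the problem is undecidable for every nontrivial secret.
3. The algorithms sketched for Theorems 14 and 15 combine a belief on the model with a single state of the determinized attacker. For a fixed secret this gives $2^{O(n\log n)}$ states, and our lower bound rules out any algorithm polynomial in that number. A different argument recovers the EXPTIME bound of Theorem 15, and that of Theorem 14 when infinite runs have infinite observations.

Several ingredients are borrowed. Checking a player's claims at a hidden location goes back to Reif [22] and is used for POMDPs in [10]. Enforcing a linear order by letting a Büchi automaton search for cycles is Michel's idea [19]. Our lower bound turns $n$ such orders into a read-write memory of $\Theta(n^2\log n)$ bits, checked with $O(n)$ states. The upper bound adapts the ranks of Kupferman and Vardi [16, 17] to almost-sure rejection, using a property of recurrent components in the style of Courcoubetis and Yannakakis [12].

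Section 2 fixes the models. Section 3 defines disclosure and relates it to nondeterministic automata. Section 4 contains the bounds and the decidability results, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Automata

An *automaton* is nondeterministic unless stated otherwise. It has a nonempty set of initial states, parallel edges are allowed, and some edges are *marked*. An infinite path is accepting in a *Büchi* automaton if it uses infinitely many marked edges, and in a *co-Büchi* automaton if it uses finitely many. A *safety* automaton is a co-Büchi automaton without marks.

An ω-regular language $L\subseteq C^\omega$ is *nontrivial* if $L\ne\emptyset$ and $L\ne C^\omega$. It is *open* if $L=UC^\omega$ for some $U\subseteq C^*$. Every open ω-regular language is recognized by a DBA.

**Definition 1.** The *dual type* of $L$ is safety if $L$ is open, co-Büchi if $L$ is recognized by a DBA but is not open, and Büchi otherwise.

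The complement of $L$ is recognized by an automaton of the dual type. The next lemma provides words with which $L$ can imitate that type of acceptance.

**Lemma 2.** *Let $L$ be nontrivial. There are nonempty words $u_0,u$ of equal length and nonempty words $v_0,v,v',v''$ of equal length such that $u_0v_0^\omega\in L$ and, according to the dual type:*

- *safety: $uv^\omega\notin L$;*
- *co-Büchi: $uv^\omega\in L$, and $uv^iv'(v'')^\omega\notin L$ for all $i\ge0$;*
- *Büchi: a word of $u\{v,v'\}^\omega$ is outside $L$ if and only if it has infinitely many blocks $v'$.*

*Proof.* First ignore the lengths. Every nonempty ω-regular language contains an ultimately periodic word. This gives $u_0,v_0$ and the safety case. For the other cases, take a deterministic parity automaton for $L$.

If $L$ is not open, some accepted word visits only states from which a word is rejected. Its run yields an accepting loop $v$ on such a state, reached by a word $u$. Let $v'(v'')^\omega$ be rejected from that state.

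By Landweber's theorem [18], if no DBA recognizes $L$, then the state set of some reachable accepting loop is contained in that of a rejecting loop. Let $u$ reach a state of the first loop. Let $v$ and $v'$ label cycles on this state that visit exactly these two state sets.

To equalize lengths, append copies of $v$ to $u$, replace the loops by suitable powers, and factor the ultimately periodic words anew. ∎

### 2.2. Probabilistic systems

We use the models of [2]. An *MDP* is a tuple $\mathcal A=(Q,\Sigma,Act,\Delta,q_0)$ with finite sets of states, labels and actions. The partial function $\Delta$ maps a state and an action to a rational distribution on $\Sigma\times Q$. Every state has an enabled action. A *transition* is a tuple $(q,\alpha,a,q')$ with $\Delta(q,\alpha)(a,q')>0$. A *run* is a sequence of consecutive transitions, starting in $q_0$ unless stated otherwise.

A *POMDP* also has an equivalence $\sim$ on $Q$, such that equivalent states enable the same actions. We write $[q]$ for the class of $q$. In an MDP all classes are singletons. The word *system* covers both models.

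The *view* of a transition $(q,\alpha,a,q')$ is $(\alpha,a,q')$ in an MDP and $(\alpha,[q'])$ in a POMDP. A *scheduler* $\sigma$ maps the sequence of past views to a distribution on enabled actions. It induces a probability measure $\mathbf P_\sigma$ on infinite runs.

A *finite-memory* scheduler has a finite set of memory states, one of them initial. It draws each action according to the memory state and the current class. It draws the next memory state according to the memory state and the view. Conditioning on the views turns it into a scheduler in the first sense, with the same measure.

## 3. Opacity and disclosure

Fix a nontrivial ω-regular language $L$ over an alphabet $C$ of *colours*. An *instance* consists of a system $\mathcal A$, a colouring $\Sigma\to C$, and a map $\pi:Q\cup(Act\times\Sigma)\to\Gamma\cup\{\varepsilon\}$. An infinite run is *secret* if its sequence of colours is in $L$. Constants in asymptotic notation may depend on $L$.

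For a transition $e=(q,\alpha,a,q')$, put $\pi(e)=\pi(q)\pi(\alpha,a)$. The *observation* of a run $e_1e_2\cdots$ is $\pi(e_1)\pi(e_2)\cdots$, which may be finite, as in [2]. We call $\pi$ *convergent* if every infinite run has an infinite observation. This holds in particular if $\pi$ is *non-erasing*, that is, if it never takes the value $\varepsilon$.

**Definition 3 ([2]).** An infinite run *discloses* if every infinite run with the same observation is secret. Let $\mathrm{PD}_\sigma$ be the $\mathbf P_\sigma$-probability of the disclosing runs, and let $\mathrm{PD}=\sup_\sigma\mathrm{PD}_\sigma$.

We study the following problems. The first two are also considered with $\sigma$ restricted to finite-memory schedulers.

1. *Almost-sure disclosure:* is $\mathrm{PD}_\sigma=1$ for some $\sigma$?
2. *Almost-sure opacity:* is $\mathrm{PD}_\sigma=0$ for all $\sigma$?
3. *Value:* compute $\mathrm{PD}$.

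The next two lemmas translate between disclosure and rejection by an automaton. Both change the number of states by only a constant factor.

**Lemma 4.** *From an instance with $n$ states, one can build in polynomial time a Büchi automaton with $O(n)$ states that reads transitions and accepts a run if and only if it does not disclose. If $\pi$ is convergent, the automaton can be taken of the dual type of $L$.*

*Proof.* Take the product of $\mathcal A$ with an automaton of the required type for the complement of $L$. Using one extra copy of each state, split each edge into two edges that output $\pi(q)$ and $\pi(\alpha,a)$. The result $\mathcal N$ has $O(n)$ states, and its accepting paths from initial states output exactly the observations of non-secret runs.

The new automaton has the states of $\mathcal N$. If $\pi(e)=\varepsilon$, every state has an unmarked loop on $e$. Otherwise, each path of $\mathcal N$ from $s$ to $s'$ with output $\pi(e)$ gives an edge from $s$ to $s'$ on $e$, marked if the path contains a mark. Identical edges are merged. For runs with infinite observations, correctness follows by cutting and concatenating paths. This settles the convergent case.

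In the general Büchi case, no run with a finite observation is accepted so far. Add a state with a marked loop on each $e$ such that $\pi(e)=\varepsilon$, and no other outgoing edge. It is entered on such $e$ from each state where $\mathcal N$ has an accepting path with empty output. This accepts exactly the non-disclosing runs with finite observations. ∎

**Lemma 5.** *Let $\mathcal P$ be a system with $p$ states, and let $\mathcal B$ be a $k$-state automaton over its labels, of the dual type of $L$. Write $\mathrm{Rej}_\sigma$ for the probability that $\mathcal B$ rejects the labels of the run. One can build in polynomial time an instance with $O(p+k)$ states and non-erasing $\pi$ such that:*

1. *every scheduler $\sigma$ of $\mathcal P$ gives a scheduler $\sigma'$ with $\mathrm{PD}_{\sigma'}=\mathrm{Rej}_\sigma$;*
2. *every scheduler $\sigma'$ of the instance gives a scheduler $\sigma$ with $\mathrm{Rej}_\sigma\ge\mathrm{PD}_{\sigma'}$.*

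*Neither translation increases the memory. The instance is an MDP if $\mathcal P$ is, and its alphabets depend only on $L$ and the alphabets of $\mathcal P$.*

*Proof.* We first let each transition carry a letter and a word of colours from Lemma 2. A new initial state has two actions, *real* and *decoy*, both producing the same fresh letter.

Action *real* carries $u_0$ and leads to a copy of $\mathcal P$. There, each transition has its label as letter and carries $v_0$. Thus all real runs are secret.

Action *decoy* carries $u$ and leads uniformly to the initial states of a copy of $\mathcal B$. Every decoy state has an additional edge, with a fresh letter $\bot$, to a sink that loops on $\bot$. The edges are coloured as follows.

- *Safety.* All edges carry $v$.
- *Büchi.* Marked edges and $\bot$-edges carry $v'$. The others carry $v$.
- *Co-Büchi.* Add a second copy of $\mathcal B$ with only the unmarked edges. Each edge of $\mathcal B$ also gives an edge from the first copy to the second. Edges within the first copy carry $v$, edges leaving it carry $v'$, and all remaining edges carry $v''$.

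Each decoy state has one action, which chooses uniformly among its edges. By Lemma 2, a word without $\bot$ is accepted by $\mathcal B$ if and only if some non-secret decoy run produces it after the first step. Moreover, a decoy run almost surely reaches the sink, and it is then non-secret.

Now replace a transition with letter $a$ and colours $c_1\cdots c_\ell$ by one labelled $(a,c_1)$, followed by forced transitions labelled $(\bullet,c_2),\dots,(\bullet,c_\ell)$. Transitions with the same target and colour word share their intermediate states, so there are $O(p+k)$ states. Real intermediate states are equivalent if they have the same colour word, the same position and equivalent targets. The initial state and each decoy state are alone in their classes.

Let $\pi$ show the first component of each label, and one constant symbol for all states. By the length conditions of Lemma 2, two runs have the same observation exactly when they have the same letters. Hence a real run discloses exactly when $\mathcal B$ rejects it, and almost no decoy run discloses.

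For (1), play *real* and then follow $\sigma$. For (2), we may assume that *real* is played with positive probability, since otherwise $\mathrm{PD}_{\sigma'}=0$. Condition on this event and skip the forced steps. If $\sigma'$ has finite memory, compose its updates along the forced steps, and start from the best memory state with which $\mathcal P$ can be entered. ∎

## 4. Results

### 4.1. Lower Bounds on Time and Memory

We simulate a program whose storage is held by the scheduler. The scheduler answers the program's queries, and an automaton detects wrong answers.

**The device.** Fix a large integer $N$. Let $w=1$ for MDPs and $w=N$ for POMDPs. There are two kinds of storage.

- A *tape* has $N$ cells in a circle, over a fixed alphabet. It has the commands *shift* and *write*$(\gamma)$, and the query *read*.
- A *deck* holds the cards $1,\dots,N$ in positions $1,\dots,N$. The command *rotate* moves each card from position $j$ to position $j-1$, cyclically. The command *swap* exchanges the first two cards. The query *compare* asks which of the first two cards is larger. The deck is *sorted* if card $j$ is in position $j$ for all $j$.

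The device has a *work tape* and $w$ *registers*, indexed by $\mathbb Z_w$. The registers are decks if the dual type of $L$ is Büchi, and binary tapes otherwise. Register operations act on the register selected by a pointer, which the command *next* increments. Initially the pointer is $0$, the registers are sorted or zero, and the work tape holds an end marker, an input word and blanks.

A *program* is a finite control independent of $N$. It has command states, query states with one successor per answer, existential and universal states with two successors, an accepting state and a rejecting state. Define
$$\kappa=wN\ \text{ for tapes},\qquad \kappa=w\sum_{j=2}^N\lfloor\log_2 j\rfloor\ \text{ for decks}.$$
In all four cases of the table, $\kappa=\Theta(f(N))$.

**Lemma 6.** *Through deterministic terminating subroutines, a program can use the registers as an array of $\kappa$ bits, initially zero. When all bits are zero, all decks are sorted.*

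*Proof.* Extra tracks of the work tape hold a constant number of counters with $O(\log N)$ bits. The program determines $N$ using the end marker. It can therefore select any register, and any cell of a tape register.

On a deck, $i-1$ rotations, a swap and $N-i+1$ rotations exchange positions $i$ and $i+1$. Composing these, the program can exchange any two positions. It compares any two cards by moving them to the front, querying, and moving them back.

We store bits in the inversion table of the deck [15]. Let $d_j\in\{0,\dots,j-1\}$ count the positions $i<j$ whose card is larger than the card in position $j$. The number $d_j$ is computed by comparisons, and all $d_j$ vanish exactly when the deck is sorted.

To increment $d_j<j-1$, exchange the card in position $j$ with the next smaller card among the first $j$. This preserves the relative order of the first $j-1$ cards and the set of the first $j$ cards, so no other $d_i$ changes. Decrementing is symmetric. Thus $d_j$ holds $\lfloor\log_2j\rfloor$ bits, independently of the other digits. ∎

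We only use programs that set all bits to zero before accepting.

**The system.** Given a program and an input, define a system $\mathcal P$ with states $(p,h)$. Here $p$ is a control state or a new state *start*, and $h\in\mathbb Z_w$. States with the same $p$ are equivalent. The initial state is $(\textit{start},0)$.

- From *start*, the system draws $h$ uniformly and enters the initial control state.
- The scheduler chooses the successor of an existential state and the answer to a query. A fair coin chooses the successor of a universal state.
- A command state moves to its successor. The command *next* also decrements $h$.
- The accepting state produces the label $\#$ and returns to *start*. The rejecting state loops forever.

An operation on the work tape appears as the label of its transition, together with its answer if it is a query. An operation on a register appears in the same way if $h=0$. All remaining labels are blank. The system has $O(w)$ states and fixed alphabets.

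A *round* lasts from *start* to the next $\#$, or forever if there is none. Its *audited* register is the one indexed by the value of $h$ drawn at its beginning. The labels show the operations on this register and on the work tape.

The *true contents* of the device are obtained by executing the commands of the current round from the initial contents. A *lie* is an answer that disagrees with the true contents. It is *exposed* if it concerns the work tape or the audited register.

The sequence of control states, actions and memory states is independent of the draws of $h$, and it determines the lies. Consequently:

$(*)$ Given this sequence, each round containing a lie contains an exposed lie with probability at least $1/w$, independently of the other rounds.

**Lemma 7.** *One can build in polynomial time an automaton $\mathcal B$ of the dual type of $L$, with $O(N)$ states, such that:*

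1. *$\mathcal B$ rejects every run with infinitely many rounds and no lie;*
2. *in the safety case, $\mathcal B$ accepts every run whose first round is infinite or contains an exposed lie;*
3. *in the other cases, $\mathcal B$ accepts every run that has an infinite round, or infinitely many rounds containing an exposed lie.*

*Proof.* For the work tape, and for the audited register if it is a tape, use states $(j,\gamma)$ with $j\in\mathbb Z_N$. Such a state says that the cell at offset $j$ from the head contains $\gamma$. The initial states describe the initial contents. A shift decrements $j$, and a write replaces $\gamma$ if $j=0$. If $j=0$, a read whose answer differs from $\gamma$ leads to a state $\top$ that loops on all letters. The letter $\#$ restores the initial content at offset $j$. In all other cases the state is unchanged. Thus $\top$ can be reached exactly when there is an exposed lie about a tape.

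Add an initial state $z$ that loops on every letter except $\#$. It can also be entered on $\#$ from each state $(j,\gamma)$. A path can stay in $z$ forever exactly when some round is infinite.

In the safety case, delete the $\#$-edges leaving the states $(j,\gamma)$. In the co-Büchi case, mark all edges except the loops on $\top$ and $z$. The claims for these two cases follow.

In the Büchi case, mark the loops on $\top$ and $z$, and add a separate component for the deck. Its states are the positions $1,\dots,N$, all initial. Its unmarked edges follow the movement of the cards on *rotate* and *swap*, and are loops on all other letters. It also has the following marked edges:

- on a comparison, an edge from the position declared larger to the position declared smaller;
- on $\#$, an edge from $j$ to $j-1$, for each $j>1$.

For (1), give each position the value of the true card it holds in the audited deck. Without lies, all decks are sorted at each $\#$, so a change of audited deck does not affect these values. Unmarked edges preserve the value and marked edges decrease it. Hence no path is accepting.

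For (3), suppose that $\mathcal B$ rejects. Then all rounds are finite and there is no lie about the work tape. At each step the unmarked edges of the deck component form a permutation. They therefore trace $N$ disjoint infinite paths, which we call *threads*. Let $H$ be the graph on threads with an arc $t\to t'$ if a marked edge leads from $t$ to $t'$ at infinitely many steps. A cycle in $H$ would give an accepting path, so $H$ is acyclic.

From some step on, every marked edge corresponds to an arc of $H$. Consider a round whose preceding $\#$ comes after that step. The marked edges on this $\#$ show that the threads in positions $N,N-1,\dots,1$ form a path of $H$. Throughout the round, these threads carry the true cards $N,N-1,\dots,1$ of the audited deck. An exposed lie would give an arc from the thread of a smaller card to the thread of a larger one, closing a cycle. So only finitely many rounds contain an exposed lie. ∎

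**Theorem 8.** *Fix a nontrivial ω-regular $L$, and consider either MDPs or POMDPs, with the corresponding function $f$. There is $c>0$ such that the following hold for instances with fixed alphabets and non-erasing $\pi$, where $n$ is the number of states.*

1. *No deterministic algorithm running in time $O(2^{cf(n)})$ distinguishes the instances where some finite-memory scheduler has $\mathrm{PD}_\sigma=1$ from those where $\mathrm{PD}<1$. If $L$ is not open, this remains true with $\mathrm{PD}=0$ in place of $\mathrm{PD}<1$.*
2. *For every large $n$, some instance with at most $n$ states has a finite-memory scheduler with $\mathrm{PD}_\sigma=1$, and every such scheduler has at least $2^{cf(n)}$ memory states.*

*Proof.* By Lemma 5, it suffices to work with $\mathcal P$, $\mathcal B$ and $\mathrm{Rej}_\sigma$.

(1) By the time hierarchy theorem [14], some language $K$ is decidable in time $2^{O(f(m))}$ on inputs of length $m$, but not in time $O(2^{f(m)})$. Deterministic time $2^{O(f)}$ equals alternating space $O(f)$ [7]. Hence $K$ has an alternating machine using space $O(f(m))$. A step counter makes all its branches halt.

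For an input $x$ of length $m$, take $N=\lambda m$, with a constant $\lambda$ so large that the machine's storage fits in $\kappa$ bits. By Lemma 6, a fixed program simulates the machine and clears the array before accepting. Let $\tau$ bound the length of its computations on $x$ when all answers are true.

Suppose $x\in K$. The scheduler can store the true contents, answer truthfully, and follow a positional winning strategy of the existential player. It has finite memory, and $\mathrm{Rej}_\sigma=1$ by Lemma 7(1).

Suppose $x\notin K$, and take any scheduler. In each round, conditionally on the past, the coins follow a fixed winning strategy of the universal player, for as long as no lie is told, with probability at least $2^{-\tau}$. When they do, the round contains a lie or is infinite. In the safety case, $(*)$ and Lemma 7(2) give $\mathrm{Rej}_\sigma\le1-2^{-\tau}/w$. In the other cases, almost surely some round is infinite or infinitely many rounds contain a lie. Then $(*)$ and Lemma 7(3) give $\mathrm{Rej}_\sigma=0$.

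The instance is built in polynomial time and has $n=O(m)$ states, so $f(n)=O(f(m))$. For small enough $c$, an algorithm as in the statement would decide $K$ in time $O(2^{f(m)})$, a contradiction.

(2) Use the following program. It chooses $y\in\{0,1\}^\kappa$ by universal branching, stores it, and passes once through a control state *mid*. It then reads the array back, announcing each bit by visiting one of two designated control states. Finally it clears the array and accepts. The truthful scheduler has finite memory and $\mathrm{Rej}_\sigma=1$.

Let $\sigma$ be any finite-memory scheduler with $\mathrm{Rej}_\sigma=1$. Pairs of a control state and a memory state form a finite Markov chain. We claim that, from some memory state $\mu$ at *start*, the round is almost surely finite and free of lies.

In the safety case, the initial memory state has this property by $(*)$ and Lemma 7(2). In the other cases, all rounds are almost surely finite, so some pair $(\textit{start},\mu)$ lies in a reachable bottom strongly connected component. Suppose the round from $\mu$ contained a lie with positive probability. Then, with positive probability, infinitely many rounds would contain lies. This contradicts $(*)$ and Lemma 7(3), and proves the claim.

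For each $y$, choose a memory state $\mu_y$ that occurs at *mid* with positive probability when the round starts from $\mu$ and the coins choose $y$. Suppose $\mu_y=\mu_{y'}$. Then a continuation to the end of the round that has positive probability after $y$ also has positive probability after $y'$. It is truthful in both cases, so it announces both $y$ and $y'$. Hence $y=y'$.

Thus $\sigma$ has at least $2^\kappa$ memory states. Taking $N$ to be a small constant fraction of $n$ completes the proof. ∎

Part (1) applies to almost-sure disclosure with or without the finite-memory restriction. If $L$ is not open, it also applies to both versions of almost-sure opacity.

### 4.2. Matching Upper Bounds

We now show that the exponents of Theorem 8 are optimal. The scheduler only needs a number for each pair of a system state and a state of the automaton of Lemma 4. The following lemma supplies these numbers.

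Let $\mathcal M$ be a finite Markov chain with labelled edges, and let $\mathcal B$ be a Büchi automaton with $k$ states. Their *product* has an edge $(x,s)\to(x',s')$ for each pair of edges $x\to x'$ and $s\to s'$ with the same letter. This edge is marked if $s\to s'$ is. A *lift* of a path of $\mathcal M$ is a path of the product that projects onto it.

**Lemma 9.** *Let $V$ be a set of product vertices closed under successors. Suppose that, from each $(x,s)\in V$, the trajectory of $\mathcal M$ from $x$ almost surely has no accepting lift. Then there is a rank function $V\to\{0,\dots,2k\}$ such that:*

1. *ranks do not increase along edges;*
2. *no marked edge joins two vertices of the same odd rank;*
3. *from each vertex, the trajectory almost surely has no infinite lift of constant even rank.*

*Proof.* Say that a vertex *survives in* $U\subseteq V$ if, with positive probability, the trajectory has an infinite lift within $U$ starting from it. Put $V_0=V$. Let $V_{2i+1}$ consist of the vertices that survive in $V_{2i}$. Let $V_{2i+2}$ consist of the vertices from which some path within $V_{2i+1}$ uses a marked edge. Give rank $j$ to the vertices of $V_j\setminus V_{j+1}$.

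A vertex of $V_j$ with a successor in $V_{j+1}$ belongs to $V_{j+1}$, which gives (1). Properties (2) and (3) hold by construction. It remains to prove that $V_{2k+1}=\emptyset$.

By the Markov property and a countable union, almost surely no infinite lift within $V_{2i}$ visits a vertex outside $V_{2i+1}$. Hence every vertex of $V_{2i+1}$ survives in $V_{2i+1}$.

Let $D$ be a bottom strongly connected component of $\mathcal M$, and suppose that $V_{2i+1}$ has vertices over $D$. Let $Z$ be a bottom strongly connected component of the graph induced by these vertices. Every vertex of $Z$ survives in $Z$. We prove two facts about $Z$.

*(a) Every finite path of $D$ has a lift within $Z$.* Indeed, a trajectory in $D$ almost surely contains that path as a factor. From a vertex of $Z$, it also has an infinite lift within $Z$ with positive probability.

*(b) $Z$ has no marked edge.* Suppose it has one. From any vertex of $Z$, a lift can reach and cross that edge, and then survive. So there is $\delta>0$ such that, from every vertex of $Z$, an infinite lift within $Z$ containing a mark exists with probability at least $\delta$.

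Start the chain below a vertex of $Z$. Call $(t,y)$ *live* if the trajectory from time $t$ has an infinite lift within $Z$ starting at $y$. Let $E_{t,y}$ be the event that some such lift contains a mark. If $(t,y)$ is live, a finite lift from $y$ exists up to every later time $t'$. The conditional probability of $E_{t,y}$ given the first $t'$ steps is then at least $\delta$. By Lévy's zero-one law, $E_{t,y}$ holds almost surely on the event that $(t,y)$ is live.

So, almost surely, every live pair leads through a mark to a later live pair. The initial pair is live with positive probability. This gives an accepting lift with positive probability, contrary to the hypothesis, and proves (b).

Define the *width* of $U\subseteq V$ as the minimum, over finite paths of $D$, of the number of end vertices of their lifts within $U$. It is at most $k$ and is monotone in $U$. Take a path attaining the width of $V_{2i+1}$. By (a), one of its lifts ends in $Z$. By (b), $Z$ is disjoint from $V_{2i+2}$. Thus $V_{2i+2}$ has strictly smaller width than $V_{2i+1}$.

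If $V_{2k+1}$ were nonempty, survival would give it a vertex over some bottom component $D$. The width over $D$ would then drop for each $i=0,\dots,k$, which is impossible. ∎

Now let $\mathcal A$ be a system with $n$ states and classes of size at most $w$. Let $\mathcal B$ be a Büchi or co-Büchi automaton over its transitions, with a set $S$ of $k$ states. For $T\subseteq S$, a scheduler *wins from* $(q,T)$ if the run started in $q$ almost surely has no accepting path of $\mathcal B$ from $T$.

Put $R=\{0,\dots,2k\}$ in the Büchi case and $R=\{0\}$ in the co-Büchi case. An *annotation* is a class $X$ together with a partial function $g:X\times S\to R$. There are at most $b=n(|R|+1)^{wk}$ annotations.

**Lemma 10.** *Whether a finite-memory scheduler wins from $(q,T)$ is decidable in time polynomial in $b$ and the input size. If one does, $b$ memory states suffice. In the co-Büchi case, a finite-memory scheduler wins whenever any scheduler does.*

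*Proof.* Let $g,g'$ be annotations on classes $X,X'$, and let $\nu$ be a view leading to $X'$. Call $g'$ a *$\nu$-successor* of $g$ if the following holds for every transition $e$ with view $\nu$ from some $p\in X$ to $p'$, and every edge $s\to s'$ on $e$ with $g(p,s)$ defined:

- $g'(p',s')$ is defined and is at most $g(p,s)$;
- the inequality is strict if the edge is marked and $g(p,s)$ is odd.

Such an edge is *watched* if, in the Büchi case, its two ranks are equal and even, and if, in the co-Büchi case, it is unmarked. Along an infinite sequence of successors, any accepting path of $\mathcal B$ that starts in the domain eventually uses only watched edges.

Let $W$ be a set of annotations. An enabled action $\alpha$ is *allowed* at $g\in W$ if $g$ has a $\nu$-successor in $W$ for every view $\nu$ of an $\alpha$-transition from its class. Define a graph $G_W$ on the pairs $(p,g)$ with $g\in W$ and $p$ in the class of $g$. Its edges follow a transition of an allowed action and move to any corresponding successor in $W$.

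A *flush* from $(p,g)$ is a finite path of $G_W$ that cannot be followed along watched edges from any $s$ with $g(p,s)$ defined. Call $W$ *closed* if each of its annotations has an allowed action and each vertex of $G_W$ has a flush.

Both requirements are monotone in $W$. So repeatedly deleting the annotations that violate one of them computes the largest closed set. The existence of a flush is a reachability question on triples $(p,g,T')$, where $T'\subseteq S$ is the set reached by watched edges and the target is $T'=\emptyset$. Since $2^k\le b$, the computation takes the stated time.

We show that a finite-memory scheduler wins from $(q,T)$ if and only if some closed $W$ contains an annotation on $[q]$ defined on $\{q\}\times T$.

*Sufficiency.* Use $W$ as memory, starting from that annotation. Choose allowed actions and successors in $W$ uniformly. The resulting chain has graph $G_W$. From every vertex, a flush is followed with probability bounded away from zero. So flushes almost surely occur arbitrarily late. No path of $\mathcal B$ from $T$ is then eventually watched, and the scheduler wins.

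*Necessity, Büchi case.* Let $\mathcal M$ be the chain of a winning finite-memory scheduler, with states $(p,\mu)$ and edges labelled by transitions. Let $\mu_0$ be the initial memory state. Let $V$ be the set of product vertices reachable from $\{(q,\mu_0)\}\times T$. Since the scheduler wins, Lemma 9 applies to $V$.

For each class $X$ and memory state $\mu$, let $g_{X,\mu}(p,s)$ be the rank of $((p,\mu),s)$, when this vertex is in $V$. Let $W$ consist of these annotations. By Lemma 9(1,2), every action and memory update that the scheduler may use leads to a successor annotation. Hence its actions are allowed, and paths of $\mathcal M$ map to paths of $G_W$. By Lemma 9(3), some trajectory from $(p,\mu)$ has no infinite watched path from any $s$ in the domain. By König's lemma, a prefix of it is a flush. So $W$ is closed, and $g_{[q],\mu_0}$ is defined on $\{q\}\times T$.

*Necessity, co-Büchi case.* Let $\sigma$ be any winning scheduler. For each sequence $\eta$ of views with positive probability, define an annotation $g_\eta$ on the class it ends in. Its domain consists of the pairs $(p,s)$ such that some run from $q$ with views $\eta$ ends in $p$ and can lead $\mathcal B$ from $T$ to $s$. Let $W$ consist of all $g_\eta$ and all annotations with empty domain.

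Every action that $\sigma$ may play after $\eta$ is allowed at $g_\eta$. Indeed, take $g_{\eta\nu}$ as successor if $\eta\nu$ has positive probability, and an empty annotation otherwise. At an empty annotation, every enabled action is allowed.

All runs with views $\eta$ that end in $p$ have positive probability and the same conditional future. Since $\sigma$ wins, this future almost surely has no infinite unmarked path from any $s$ with $g_\eta(p,s)$ defined. König's lemma again gives a flush. At a vertex with no such $s$, the empty path is a flush. So $W$ is closed, and the annotation of the empty sequence is defined on $\{q\}\times T$. ∎

**Theorem 11.** *Fix a nontrivial ω-regular $L$. On instances with $n$ states and convergent $\pi$, finite-memory almost-sure disclosure and finite-memory almost-sure opacity are decidable in time $2^{O(f(n))}$, times a polynomial in the input size. If some finite-memory scheduler has $\mathrm{PD}_\sigma=1$, then one with $2^{O(f(n))}$ memory states does. For arbitrary $\pi$, the same holds with exponent $n\log n$ for MDPs and $n^2\log n$ for POMDPs.*

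*Proof.* Apply Lemma 10 to the automaton $\mathcal B$ of Lemma 4, with $k=O(n)$, and with $w=1$ or $w=n$. This proves the claims about disclosure and memory.

For opacity, say that a finite run *reaches* $(q,T)$ if it ends in $q$ and $T$ is the set of states that $\mathcal B$ can reach on it. We claim that some finite-memory scheduler has $\mathrm{PD}_\sigma>0$ if and only if some finite-memory scheduler wins from a reachable pair.

If there is such a pair, attempt a run that reaches it, and then switch to the winning scheduler. Conversely, take the product of the chain of $\sigma$ with a deterministic parity automaton equivalent to $\mathcal B$. If $\mathrm{PD}_\sigma>0$, some finite path reaches a bottom component in which almost all runs are rejected. Restarted with the memory state at the end of this path, $\sigma$ wins from the pair reached.

There are at most $n2^k$ pairs to test, which gives the time bound. ∎

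Lemma 4 only uses an automaton for the non-secret runs. If the secret is part of the input, as a deterministic parity automaton over runs, then $k$ is polynomial in the input size. Both finite-memory problems are therefore in EXPTIME, as stated in [2, Theorem 15].

**Corollary 12.** *For MDPs with convergent $\pi$ and a fixed nontrivial ω-regular $L$, the optimal time for computing $\mathrm{PD}$, up to polynomial factors, is $2^{\Theta(n)}$ if a DBA recognizes $L$, and $2^{\Theta(n\log n)}$ otherwise.*

*Proof.* The lower bound is Theorem 8(1). For the upper bound, follow [2] with the automaton of Lemma 4. It has an equivalent deterministic parity automaton with $2^{O(n)}$ states in the co-Büchi case [20], and $2^{O(n\log n)}$ states in the Büchi case [21]. The value of an MDP with a parity objective is computable in polynomial time [11]. ∎

### 4.3. POMDPs and Schedulers with Unbounded Memory

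Given a POMDP and a set $F$ of states, two questions are known to be undecidable [1, 9]:

- (U1) Does some scheduler visit $F$ finitely often with probability $1$?
- (U2) Does some scheduler visit $F$ infinitely often with positive probability?

**Theorem 13.** *Fix a nontrivial ω-regular $L$, and consider POMDPs with unrestricted observation-based schedulers.*

1. *For arbitrary $\pi$, almost-sure disclosure is undecidable.*
2. *For convergent $\pi$, almost-sure disclosure is decidable if and only if a DBA recognizes $L$. In that case its optimal time is $2^{\Theta(n^2)}$, up to polynomial factors.*
3. *For convergent $\pi$, almost-sure opacity is decidable if and only if $L$ is open.*

*Proof.* Given a POMDP $\mathcal P$ and a set $F$, relabel each transition with $1$ if it enters $F$ and with $0$ otherwise. Schedulers do not see labels, so (U1) and (U2) are unaffected.

(1) Build the real part as in Lemma 5. Let *decoy* lead to a single lasso-shaped path whose colours form a word outside $L$, and whose transitions all have the letter $1$. Let $\pi$ erase everything except the letter $1$. The decoy run is the only non-secret run, and its observation is $1^\omega$. So a run discloses exactly when it is real and visits $F$ finitely often. This reduces (U1) to almost-sure disclosure.

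For (2) and (3), let $\mathcal B$ have one state, with an unmarked loop on $0$ and a marked loop on $1$.

(2) If no DBA recognizes $L$, read $\mathcal B$ as a Büchi automaton. Lemma 5 then reduces (U1) to almost-sure disclosure. If a DBA recognizes $L$, Lemma 4 gives a co-Büchi automaton. Finite memory then suffices by Lemma 10, and Theorems 8 and 11 apply.

(3) If $L$ is not open, its dual type is co-Büchi or Büchi. The words with finitely many $1$s are recognized by $\mathcal B$ as a co-Büchi automaton. They are also recognized by a two-state Büchi automaton, which guesses a point after which only $0$ occurs. In either case, Lemma 5 reduces (U2) to the complement of almost-sure opacity.

If $L$ is open, Lemma 4 gives a safety automaton. By König's lemma, a run discloses exactly when one of its prefixes labels no path from an initial state. The scheduler that plays uniformly gives every finite run positive probability. So $\mathrm{PD}>0$ exactly when such a prefix exists, which the subset construction decides. ∎

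Part (1) applies, for example, to the secret "the first colour is $a$", which a three-state DBA recognizes. It therefore contradicts [2, Theorem 14]. The proof there assumes that a co-Büchi automaton recognizes the non-disclosing runs. In our instance, the non-disclosing real runs are those that visit $F$ infinitely often, and in general no co-Büchi automaton recognizes them. For convergent $\pi$, Lemmas 4 and 10 do give the EXPTIME bound, also when the DBA is part of the input.

Part (3) settles a case not covered by [2, Theorem 13]. Almost-sure opacity is undecidable for deterministic co-Büchi secrets, and already for "colour $a$ never occurs".

## 5. Conclusion

For every fixed nontrivial ω-regular secret and convergent observations, we have determined the time and memory needed for finite-memory almost-sure disclosure, up to a constant factor in the exponent. Hiding states from the scheduler multiplies the exponent by $n$. Leaving the class of deterministic Büchi secrets multiplies it by $\log n$. With partial observation and unbounded memory, that same class is the limit of decidability, and without convergence no nontrivial secret is decidable.

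Our constructions use the assumption of [2] that the attacker does not know the scheduler. We have not determined the constants in the exponents, which may depend on the secret.

## References

[1] C. Baier, M. Größer, N. Bertrand. Probabilistic ω-automata. *J. ACM* 59(1), 2012.

[2] B. Bérard, K. Chatterjee, N. Sznajder. Probabilistic opacity for Markov decision processes. *Inf. Process. Lett.* 115(1):52–59, 2015. Theorem numbers refer to arXiv:1407.4225.

[3] B. Bérard, S. Haddad, E. Lefaucheux. Probabilistic disclosure: maximisation vs. minimisation. *FSTTCS 2017*, LIPIcs 93, 13:1–13:14.

[4] B. Bérard, O. Kouchnarenko, J. Mullins, M. Sassolas. Probabilistic opacity in refinement-based modeling. arXiv:1510.04316, 2015.

[5] B. Bérard, J. Mullins, M. Sassolas. Quantifying opacity. arXiv:1301.6799, 2013.

[6] J. W. Bryans, M. Koutny, L. Mazaré, P. Y. A. Ryan. Opacity generalised to transition systems. *Int. J. Inf. Secur.* 7(6):421–435, 2008.

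[7] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1):114–133, 1981.

[8] K. Chatterjee, M. Chmelík, M. Tracol. What is decidable about partially observable Markov decision processes with ω-regular objectives. *CSL 2013*, 165–180.

[9] K. Chatterjee, L. Doyen, H. Gimbert, T. A. Henzinger. Randomness for free. *MFCS 2010*, 246–257.

[10] K. Chatterjee, L. Doyen, T. A. Henzinger. Qualitative analysis of partially-observable Markov decision processes. *MFCS 2010*, 258–269.

[11] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. *SODA 2004*, 121–130.

[12] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4):857–907, 1995.

[13] B. Cui, Z. Ma, A. Giua, X. Yin. Opacity enforcing supervisory control with a priori unknown supervisors. arXiv:2604.04070, 2026.

[14] J. Hartmanis, R. E. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.* 117:285–306, 1965.

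[15] D. E. Knuth. *The Art of Computer Programming*, Vol. 3, Section 5.1.1. Addison-Wesley, 1973.

[16] O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2(3):408–429, 2001.

[17] O. Kupferman, M. Y. Vardi. Safraless decision procedures. *FOCS 2005*.

[18] L. H. Landweber. Decision problems for ω-automata. *Math. Systems Theory* 3(4):376–384, 1969.

[19] M. Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.

[20] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32:321–330, 1984.

[21] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.

[22] J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.* 29(2):274–301, 1984.
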